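\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\risk}{\mathsf R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\setlist{itemsep=1pt,topsep=2pt,leftmargin=2em}

\title{The Gap Is Not the Price:\\
The Pair Complexity of Transformation Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformation audit moves through an orbit one declared transformation at a
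time, yet it must bound the drift between arbitrary states. We ask how many
pairs this takes on a given orbit graph. The answer is the value $S$ of a
semidefinite program: the largest mean squared distance in a Euclidean embedding
whose squared distances do not exceed the graph distances. On every
vertex-transitive graph, estimating orbit risk within $\epsilon$ takes
$\Theta(S/\epsilon^2)$ pairs, with universal constants. The upper bound uses one
contrast per object. The lower bound holds for adaptive audits with unlimited
objects, and is proved with Poisson hyperplane cuts of heavy-tailed intensity.
On every connected graph, $S$ is also the overhead of testing a drift tolerance,
in the worst case over tolerances. It can be far below both the inverse spectral
gap and the mean graph distance. As the tolerance tends to zero, audits fixed in
advance still pay $S$, while adaptive audits pay an inverse conductance $L$. We
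show that $L$ lies between the orders $\sqrt S$ and $S$, and that both extremes
occur.
\end{abstract}

\section{Introduction}

Equivalences are usually declared one step at a time. A small rotation, a single
rewording, or a swap of two adjacent operations is accepted as harmless, and
distant states are reached by composing such steps. Each step produces a pair
that has to be generated and checked. The claim that an audit should support,
however, concerns the whole orbit.

Ahnouch and Elaachak \citep{source} pass from steps to orbits with a Poincar\'e
inequality. They record every edge of an orbit graph on each object and divide
the observed drift by the spectral gap $\eta$. The sampling term of their
certificate falls below $\epsilon$ after order $|E|/(\eta\epsilon)^2$ pairs, and
its limit may still exceed the orbit risk by a factor of order $1/\eta$. They
propose a heuristic for choosing a graph under a pair budget. We ask what the
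budget has to be. Given the declared transformations, how many pairs does the
best possible audit need?

Two simple audits suggest two answers. One can walk between two independent
states, at the cost of the mean graph distance $\bar d$. One can also run a
random walk until it forgets its start, at a cost of about $1/\eta$. Neither is
optimal in general. The correct cost is the \emph{spread} $S$, defined in
\eqref{eq:S}.

We first give an unbiased estimator of orbit risk that has bounded variance and
uses at most $6S$ pairs per object on average (Theorem~\ref{thm:upper}). We then
prove matching lower bounds (Theorem~\ref{thm:lower} and
Corollary~\ref{cor:main}), which are the main contribution. Last, we determine
the cost of adaptive audits at very small tolerances, and construct graphs on
which adaptivity reduces the overhead from $S$ to $\sqrt S$
(Theorems~\ref{thm:screen} and~\ref{thm:separation}).

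\medskip\noindent\textbf{Positioning.}
The closest lower bound that we know is due to Chierichetti and Haddadan
\citep{ch}. They determine the cost of averaging one bounded function by crawling
a graph, in the worst case over graphs of given mixing time and average degree.
Our bounds hold for each graph separately, and the auditor can pool short
explorations of many objects. Methods that average over freely sampled group
elements \citep{tw} correspond here to the complete graph.

The spread is known in metric geometry: $\sqrt{\bar d/S}$ is the quadratic
average distortion of the square-root metric into Hilbert space
\citep{rabinovich,naor}. Duality between embeddings and Markov chains is also
established \citep{sbxd,naorcomp}. Our estimator applies randomized multilevel
Monte Carlo \citep{rg,bg}, already used along Markov trajectories
\citep{dl,kahale}, to the Haar decomposition of variance \citep{percival}. The
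lower bound draws on Poisson hyperplane processes \citep{sw} and on moment
matching for Poisson mixtures \citep{wy}. To our knowledge, the identification of
the spread with a query complexity is new, as is the likelihood bound that makes
it hold against adaptive audits.

\section{Audits grow trees}
\label{sec:setup}

Let $G=(V,E)$ be a known connected graph on $q\ge2$ states, with path metric $d$.
Its edges are the declared transformations. Let $\pi$ be a state law with
$0<\pi_v\le1/2$ for all $v$, and let $U,U'$ be independent draws from $\pi$. We
call $(G,\pi)$ \emph{transitive} if $G$ is vertex-transitive and $\pi$ is uniform.
This includes every Cayley graph with its uniform law.

An object is represented by its score function $f:V\to[0,1]$. Objects are
independent with an unknown law $\mu$, and the orbit risk is
\[
 \risk(f)=\E\,(f(U)-f(U'))^2=2\Var_\pi f,\qquad
 \risk(\mu)=\E_{f\sim\mu}\risk(f)\le\tfrac12 .
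\]

An \emph{audit} has $n$ objects. On each, it may read the score at one state of
its choice for free. Every further state must be adjacent to a state already read
on that object, and costs one pair. The audit may randomize, react to scores, and
return to earlier objects. It is \emph{designed} if all its states are chosen
before any score is read. Its \emph{budget} $M$ is the supremum over $\mu$ of its
expected number of pairs.

Fix a tolerance $\rho$, a margin $\epsilon$ and an error level $\delta$, with
$0<\epsilon\le\rho\le1$ and $0<\delta\le1/3$. An audit is \emph{valid} if, with
probability at least $1-\delta$, it accepts when $\risk(\mu)\le\rho$ and rejects
when $\risk(\mu)\ge\rho+\epsilon$. We measure costs in units of
\[
 N=\frac{\rho}{\epsilon^2}\log\frac1\delta ,
\]
the usual sample size for the same test of a Bernoulli mean. The letters $c$ and
$C$, and the constants hidden in $\asymp$ and $\Theta$, are positive and
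universal.

The \emph{spread} of $(G,\pi)$ is
\begin{equation}
 S=\max\bigl\{\E\|x_U-x_{U'}\|^2:\ x_v\in\R^q,\
 \|x_u-x_v\|^2\le d(u,v)\ \text{for all }u,v\bigr\}.
 \label{eq:S}
\end{equation}
This is a semidefinite program in the Gram matrix of the $x_v$.

We also need its analogue for cuts. A \emph{cut measure} assigns a weight
$\Lambda_K\ge0$ to each nonempty proper subset $K\subset V$. Say that $K$
\emph{splits} $T$ if $T$ meets both $K$ and its complement. The \emph{width}
$W_\Lambda(T)$ is the total weight of the sets that split $T$, and we write
$W_\Lambda(u,v)$ when $T=\{u,v\}$. Put
\begin{equation}
 L=\max\bigl\{\E\,W_\Lambda(U,U'):\ W_\Lambda(u,v)\le1\ \text{for all }uv\in E\bigr\}.
 \label{eq:L}
\end{equation}
The objective equals $\sum_K\Lambda_K\risk(\one_K)$. Linear programming duality
therefore gives a probability law $\omega$ on $E$ with
\begin{equation}
 \risk(\one_K)\le L\,\omega(\partial K)\qquad\text{for all }K\subset V,
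 \label{eq:Ldual}
\end{equation}
where $\partial K$ is the edge boundary. Thus $1/L$ is the best conductance
attainable by weighting the edges.

Every embedding $x$ defines a cut measure. With $g$ a standard Gaussian vector,
give $K$ the weight
$\E\operatorname{Leb}\{\theta:\{v:\langle g,x_v\rangle>\theta\}=K\}$. We call this
the \emph{hyperplane measure} $H$ of $x$. Its widths are
\begin{equation}
 W_H(T)=2\,\E\max_{v\in T}\langle g,x_v\rangle,\qquad
 W_H(u,v)=\kappa\|x_u-x_v\|,
 \label{eq:hyper}
\end{equation}
where $\kappa=\E|g_1|=0.797\ldots$

\begin{proposition}[Comparison of the parameters]
\label{prop:compare}
Let $\bar d=\E\,d(U,U')$, and let $\eta$ be the gap of any $\pi$-reversible kernel
that moves only along edges. Then
\[
 \max\{1/2,\sqrt S/12\}\le L\le S\le\min\{\bar d,1/\eta\}.
\]
If $L<S/8$, every optimal embedding in \eqref{eq:S} satisfies
\begin{equation}
 \Pp\{\|x_U-x_{U'}\|^2>S/8\}\ge1/3 .
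 \label{eq:spreadout}
\end{equation}
\end{proposition}

\begin{proof}
The bound $S\le\bar d$ is immediate. The Poincar\'e inequality, applied to each
coordinate of $x$, gives $S\le1/\eta$. If $\Lambda$ is feasible in \eqref{eq:L},
the vectors $x_v=(\sqrt{\Lambda_K}\one_K(v))_K$ have squared distances
$W_\Lambda(u,v)\le d(u,v)$, so $L\le S$. Weight $1/2$ on each singleton gives
$L\ge\Pp\{U\ne U'\}\ge1/2$.

The last claim follows a dichotomy familiar from sparsest cut \citep{lr,arv}. If
\eqref{eq:spreadout} fails, some set $V_0=\{v:\|x_v-x_o\|^2\le S/8\}$ has
$\pi(V_0)\ge1/2$. Every $v$ satisfies $\|x_v-x_o\|^2\le2d(v,V_0)+S/4$, so
\[
 S\le2\,\E\|x_U-x_o\|^2\le4\,\E\,d(U,V_0)+S/2 .
\]
Unit weights on the nonempty sets $K_i=\{v:d(v,V_0)\ge i\}$, $i\ge1$, are
feasible, and $\risk(\one_{K_i})\ge\pi(K_i)$. Hence $L\ge\E\,d(U,V_0)\ge S/8$.

Finally, if $L\ge S/8$, then $S\ge1/2$ gives $L\ge\sqrt S/12$. Otherwise
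\eqref{eq:spreadout} holds, and the feasible measure $H/\kappa$ gives
$L\ge\frac13\sqrt{S/8}\ge\sqrt S/12$.
\end{proof}

\section{One contrast per object}
\label{sec:upper}

The dual of \eqref{eq:S} is a Markov chain that decorrelates in one step and
travels little.

\begin{lemma}[A chain with short steps]
\label{lem:chain}
There is a $\pi$-reversible kernel $P$ whose norm on mean-zero functions is at
most $\lambda=e^{-2}$, and whose stationary chain has $\E\,d(X_1,X_2)\le2S$.
\end{lemma}

\begin{proof}
Squared Euclidean distance matrices form a convex cone, and the zero matrix
satisfies the constraints of \eqref{eq:S} strictly for $u\ne v$. Lagrange duality
gives weights $\beta_{uv}\ge0$ on unordered pairs such that
\[
 \sum_{\{u,v\}}\beta_{uv}\,d(u,v)=S,\qquad
 \sum_{\{u,v\}}\beta_{uv}(f(u)-f(v))^2\ge2\Var_\pi f\quad\text{for all }f .
\]
Consider the continuous-time chain that jumps from $u$ to $v$ at rate
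$\beta_{uv}/\pi_u$. It is reversible, its gap is at least $2$, and in stationarity
its jumps cover mean distance $2S$ per unit time. Let $P$ be its time-one kernel.
\end{proof}

\begin{center}
\begin{minipage}{0.96\linewidth}
\hrule\vspace{3pt}
\textbf{Spread audit of one object}
\begin{enumerate}
\item Draw a level $J\ge0$ with $\Pp\{J=j\}=\frac23\,3^{-j}$.
\item Independently draw $X_1\sim\pi$ and run $P$ to obtain
$X_1,\ldots,X_{2^{J+1}}$. Reach each state from the previous one along a shortest
path.
\item Report $Y=\frac34\,3^JZ_J^2$, where
$Z_j=2^{-j}\sum_{i=1}^{2^j}\bigl(f(X_i)-f(X_{2^j+i})\bigr)$.
\end{enumerate}
\vspace{3pt}\hrule
\end{minipage}
\end{center}

\begin{theorem}[Unbiased orbit risk]
\label{thm:upper}
For every $f:V\to[0,1]$, the spread audit uses at most $6S$ pairs in expectation,
and
\[
 \E Y=\risk(f),\qquad \E Y^2\le50\,\risk(f).
\]
Consequently there is a valid designed audit with $n\le CN$ and $M\le CSN$.
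\end{theorem}

\begin{proof}
The mean number of steps is $\E(2^{J+1}-1)=3$, which gives the cost.

Let $\phi=f-\E_\pi f$ and $\sigma^2=\Var_\pi f$, so that $|\phi|\le1$ and
$\sigma^2\le1/4$. Let $v_j$ be the variance of the average of $2^j$ consecutive
values $\phi(X_i)$. The parallelogram identity gives $\E Z_j^2=4(v_j-v_{j+1})$.
Since $v_0=\sigma^2$ and $v_j\to0$,
\[
 \E Y=\tfrac12\sum_{j\ge0}\E Z_j^2=2\sigma^2=\risk(f).
\]

Take four ordered times with successive gaps $t_1,t_2,t_3\ge0$. The expected
product of $\phi$ at these times is
$\langle\phi P^{t_1}\phi,\,P^{t_2}(\phi P^{t_3}\phi)\rangle_\pi$. The function
$\phi P^t\phi$ has mean at most $\lambda^t\sigma^2$ in absolute value, and
$L^2(\pi)$ norm at most $\lambda^t\sigma$. Separating constant and mean-zero parts
bounds the absolute value of the expected product by
$\sigma^4\lambda^{t_1+t_3}+\sigma^2\lambda^{t_1+t_2+t_3}$. Summing over quadruples
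of the $2^{j+1}$ times yields
\[
 \E Z_j^4\le\frac{24}{16^j}
 \left(\frac{4^{j+1}\sigma^4}{(1-\lambda)^2}
      +\frac{2^{j+1}\sigma^2}{(1-\lambda)^3}\right)
 \le\sigma^2\,(33\cdot4^{-j}+75\cdot8^{-j}).
\]
Hence $\E Y^2=\frac38\sum_j3^j\,\E Z_j^4\le100\sigma^2=50\,\risk(f)$.

Now consider any per-object statistic with mean $\risk(\mu)$ and second moment at
most $v\,\risk(\mu)$. Average it over a batch of $\lceil80v\rho/\epsilon^2\rceil$
objects and compare the average with $\rho+\epsilon/2$. By Chebyshev's inequality
the batch errs with probability at most $1/10$. Under the alternative this uses
that $r/(r-\rho-\epsilon/2)^2$ decreases for $r\ge\rho+\epsilon$. A majority vote
over $O(\log(1/\delta))$ batches is therefore valid. Take $v=50$.
\end{proof}

The identity $\E Y=\risk(f)$ does not need bounded scores. For a linear reader
$f(v)=w^\top z_v$, we have $Y=(w^\top\xi)^2$ for a contrast vector $\xi$ that does
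not depend on $w$. Thus $\E\,\xi\xi^\top=\E(z_U-z_{U'})(z_U-z_{U'})^\top$. Using
this single column as an object's block in the ridge repair of \citep{source}
makes its drift term unbiased for all-state risk, without spanning the orbit.

\section{The spread law}
\label{sec:lower}

To prove a lower bound we cut the optimal embedding by random hyperplanes and
flip a binary score at each cut. A tree with $k$ edges meets a cut with
probability $O(\sqrt{k/S})$. By itself this gives only $\sqrt S$, because the
auditor can try one edge on each of many objects. We therefore randomize the
intensity of the cuts. Matching the mean intensities makes one observed cut
nearly uninformative. A heavy-tailed intensity, present under both hypotheses,
does the same for two or more.

\begin{lemma}[Trees are narrow]
\label{lem:width}
Let $x$ be feasible in \eqref{eq:S}, with hyperplane measure $H$. If $T$ is the
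vertex set of a tree in $G$ with $k$ edges, then $W_H(T)\le3\sqrt k$.
\end{lemma}

\begin{proof}
A depth-first tour $v_0,\ldots,v_{2k}$ visits all of $T$, and
$\E\langle g,x_{v_i}-x_{v_j}\rangle^2\le|i-j|$. The Sudakov--Fernique inequality
states that, of two centered Gaussian processes, the one with smaller increment
variances has the smaller expected maximum \citep[Theorem~7.2.11]{vershynin}.
Brownian motion on $[0,2k]$ has expected maximum $\kappa\sqrt{2k}$. By
\eqref{eq:hyper}, $W_H(T)\le2\kappa\sqrt{2k}\le3\sqrt k$.
\end{proof}

Fix a cut measure $\Lambda$ and an intensity $t\ge0$. Draw independent variables
$n_K\sim\operatorname{Poisson}(t\Lambda_K)$ and an independent fair bit $b$. Let
$\cP_t$ be the law of
\[
 f(v)=b+\sum_Kn_K\one_K(v)\pmod2 .
\]
The parity of a Poisson variable gives
\begin{equation}
 \risk(\cP_t)=\tfrac12\,\E\bigl(1-e^{-2tW_\Lambda(U,U')}\bigr).
 \label{eq:poisson-risk}
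\end{equation}
We use the laws $O=\cP_0$ and
\[
 A=\cP_1,\qquad B=\frac{\cP_0+\cP_2}2,\qquad
 D=\int_1^\infty\cP_t\,\frac{dt}{t^2},\qquad Q=\frac{A+B+D}3 .
\]
A \emph{pattern} $a$ is a binary function on a set $T_a\subset V$. For a law
$\mu$, write $\mu(a)$ for the probability that $f$ agrees with $a$ on $T_a$.

\begin{lemma}[Pointwise likelihood bound]
\label{lem:likelihood}
For every pattern $a$, with $W=W_\Lambda(T_a)$,
\[
 A(a)\ge e^{-W}O(a),\qquad |A(a)-B(a)|\le45\,W\,Q(a).
\]
\end{lemma}

\begin{proof}
If $W=0$, all the laws agree on $T_a$, so assume $W>0$. The restriction of $f$ to
$T_a$ is determined by its value at one state and by the counts $n_K$ of the sets
that split $T_a$. That value is a fair bit independent of the counts. Grouping
outcomes by the sum $r$ of these counts gives
\[
 \cP_t(a)=\sum_{r\ge0}\gamma_r\,t^re^{-tW},
\]
where $\gamma_r\ge0$ does not depend on $t$ and $\gamma_0=O(a)$. This proves the
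first claim.

Let $A_r,B_r,D_r$ be the coefficients of $\gamma_r$ in $A(a),B(a),D(a)$. It
suffices to prove
\[
 |A_r-B_r|\le15\,W(A_r+B_r+D_r)\qquad\text{for every }r.
\]
This is trivial if $W\ge1/2$, so let $W<1/2$. For $r=0$ and $r=1$,
\[
 |A_0-B_0|=\tfrac12(1-e^{-W})^2\le WB_0,\qquad
 |A_1-B_1|=e^{-W}(1-e^{-W})\le WA_1 .
\]
For $r\ge2$, both $A_r$ and $B_r$ lie in $[0,2^{r-1}]$, while
\[
 D_r\ge\int_{1/W}^{2/W}t^{r-2}e^{-tW}\,dt\ge e^{-2}W^{1-r}.
\]
Thus $|A_r-B_r|/D_r\le e^2(2W)^{r-1}\le15W$.
\end{proof}

Because the bound holds for every pattern, it does not matter how the auditor
chose the states. Set $\rho_G=1$ in the transitive case and
$\rho_G=L/\operatorname{diam}(G)\le1$ otherwise.

\begin{theorem}[Lower bounds for all audits]
\label{thm:lower}
There is a universal $c>0$ such that, if $\rho\le c\rho_G$ and
$\epsilon\le c\rho$, every valid audit satisfies
\begin{enumerate}[label=(\roman*)]
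\item $M\ge c\,(L+\rho S)\,N$;
\item $M\ge c\,SN$, if the audit is designed;
\item $n\ge cN$ and $nM\ge c\,SN^2$.
\end{enumerate}
When $L<S/8$, the bound $M\ge c\rho SN$ needs only $\rho\le c$ and
$\epsilon\le c\rho$. All the bounds hold even if scores are known to be binary.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to one object.}
Let $\nu\ll\mu$ be laws on $\{0,1\}^V$ with $\risk(\mu)=\rho$ and
$\risk(\nu)=\rho+\epsilon$. Let $a_j$ be the pattern eventually seen on object
$j$. Given the audit's random seed, the likelihood ratio of its transcript is
$\prod_j\nu(a_j)/\mu(a_j)$. Validity and data processing imply
\[
 \sum_{j=1}^n\E_\nu\log\frac{\nu(a_j)}{\mu(a_j)}
 \ge(1-2\delta)\log\frac{1-\delta}\delta\ge c\log\frac1\delta .
\]
Fix the seed and all score functions except the $j$th. The audit then acts on
object $j$ as a deterministic decision tree $\cT_j$. The leaves of $\cT_j$ are
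patterns on connected sets, and they partition $\{0,1\}^V$. Let $k(a)$ be the
number of pairs used at leaf $a$. For a decision tree $\cT$ and a law $\tau$,
define
\[
 \chi(\cT)=\sum_{a}\frac{(\nu(a)-\mu(a))^2}{\mu(a)},\qquad
 k_\tau(\cT)=\sum_a\tau(a)k(a),
\]
with sums over leaves. Relative entropy is at most the $\chi^2$ divergence, so
\begin{equation}
 \sum_j\E_\nu\,\chi(\cT_j)\ge c\log\frac1\delta,\qquad
 \sum_j\E_\nu\,k_\nu(\cT_j)\le M .
 \label{eq:information}
\end{equation}

\emph{Step 2: rare drifting objects.}
Let $\Lambda$ be any cut measure with $\risk(A)\ge4\rho$. Take
\[
 \mu=(1-p)O+pA,\quad \nu=(1-p')O+p'A,\qquad
 p=\frac{\rho}{\risk(A)},\quad p'=\frac{\rho+\epsilon}{\risk(A)}\le\frac12 .
\]
Since $\mu\ge p(O+A)$, the first part of Lemma~\ref{lem:likelihood} gives
\begin{align*}
 \chi(\cT)&\le\frac{(p'-p)^2}{p}\sum_a|A(a)-O(a)|
 =\frac{2\epsilon^2}{\rho\,\risk(A)}\sum_a(O(a)-A(a))_+\\
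 &\le\frac{2\epsilon^2}{\rho\,\risk(A)}\sum_aO(a)\min\{1,W_\Lambda(T_a)\}.
\end{align*}
Also $\nu\ge O/2$. Hence \eqref{eq:information} implies
\begin{equation}
 \begin{gathered}
 \sum_j\E_\nu\sum_{a\in\cT_j}O(a)\min\{1,W_\Lambda(T_a)\}\ge c\,\risk(A)N,\\
 \sum_j\E_\nu\,k_O(\cT_j)\le2M .
 \end{gathered}
 \label{eq:rare}
\end{equation}

First give each singleton weight $1$. Then $\risk(A)\ge1/5$ by
\eqref{eq:poisson-risk}, and \eqref{eq:rare} yields $n\ge cN$.

Next let $\Lambda^*$ be optimal in \eqref{eq:L}. In the transitive case, average
it over automorphisms. Then $\E\,W_{\Lambda^*}(u,U)=L$ for every $u$, and the
triangle inequality gives $W_{\Lambda^*}(u,v)\le2L$. In general
$W_{\Lambda^*}(u,v)\le\operatorname{diam}(G)$. In both cases
$\Lambda=\rho_G\Lambda^*/(2L)$ gives every pair width at most $1$, with mean
$\rho_G/2$. Concavity in \eqref{eq:poisson-risk} gives $\risk(A)\ge\rho_G/5$. A set
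that splits a tree separates one of its edges, so
$W_\Lambda(T_a)\le k(a)\rho_G/(2L)$. Now \eqref{eq:rare} yields $M\ge cLN$.

If $L\ge S/8$, the bounds $n\ge cN$ and $M\ge cLN$ prove the theorem. Assume from
now on that $L<S/8$. The remaining arguments use only $\rho\le c$ and
$\epsilon\le c\rho$.

\emph{Step 3: hyperplane cuts.}
Let $H$ be the hyperplane measure of an optimal embedding, and take
$\Lambda=H/\sqrt S$. Lemma~\ref{lem:width} and \eqref{eq:spreadout} give
\begin{equation}
 W_\Lambda(T_a)^2\le9\,k(a)/S,\qquad
 \Pp\{W_\Lambda(U,U')>1/4\}\ge1/3 .
 \label{eq:narrow}
\end{equation}
By \eqref{eq:poisson-risk},
\[
 \Delta:=\risk(A)-\risk(B)
 =\tfrac14\,\E\bigl(1-e^{-2W_\Lambda(U,U')}\bigr)^2\ge\tfrac1{80}.
\]
In particular $\risk(A)\ge1/80$, so \eqref{eq:rare} applies. By Cauchy--Schwarz
and \eqref{eq:narrow}, its first sum is at most $3\sqrt{2nM/S}$. This proves
$nM\ge cSN^2$.

\emph{Step 4: matched intensities.}
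Keep this $\Lambda$ and take
\[
 \mu=(1-p)O+pQ,\quad \nu=\mu+h(A-B),\qquad
 p=\frac\rho{\risk(Q)},\quad h=\frac\epsilon\Delta .
\]
We have $1/240\le\risk(Q)\le1/2$. For small $c$ it follows that $2\rho\le p\le1$
and $h\le p/6$. Since $B\le3Q$, the measure $\nu$ is a probability law with
$\nu\ge pQ/2\ge\rho Q$. The two risks are $\rho$ and $\rho+\epsilon$. By
Lemma~\ref{lem:likelihood} and \eqref{eq:narrow},
\[
 \chi(\cT)\le\frac{45^2h^2}{p}\sum_aQ(a)\,W_\Lambda(T_a)^2
 \le\frac{C\epsilon^2}{\rho S}\,k_Q(\cT).
\]
Thus \eqref{eq:information} gives $\sum_j\E_\nu\,k_Q(\cT_j)\ge cSN$. For a
designed audit $k_Q(\cT_j)=k_\nu(\cT_j)$, which proves (ii). For any audit,
$\nu\ge\rho Q$ gives $k_\nu\ge\rho\,k_Q$, so $M\ge c\rho SN$. Together with Step 2
this proves (i).
\end{proof}

Let $M^\star(\rho,\epsilon,\delta)$ be the infimum of the budgets of all valid
audits, adaptive or not, with any number of objects.

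\begin{corollary}[Pair complexity]
\label{cor:main}
For every $(G,\pi)$ and every $\delta\le1/3$,
\[
 \sup_{0<\epsilon\le\rho\le1}\frac{M^\star(\rho,\epsilon,\delta)}{N}\asymp S .
\]
If $(G,\pi)$ is transitive and $\epsilon\le c$, the least budget for estimating
$\risk(\mu)$ within $\epsilon$ with probability $1-\delta$ is
$\Theta\bigl(S\epsilon^{-2}\log(1/\delta)\bigr)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives both upper bounds, using a median of batch means for
estimation. For the first lower bound, apply Theorem~\ref{thm:lower} with
$\rho=c\rho_G$ if $L\ge S/8$, and with $\rho=c$ otherwise. For the second, an
estimator with error $\epsilon$ gives a valid audit with margin $3\epsilon$ at
$\rho=c$.
\end{proof}

Theorem~\ref{thm:lower}(iii) also addresses the trade-off between the number of
objects and the depth of each audit. The spread audit uses the optimal order of
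objects. Any audit that does likewise needs order $SN$ pairs, at every tolerance
covered by the theorem. An adaptive audit can save a large factor in pairs only by
losing a comparable factor in objects.

\section{What adaptivity can save}
\label{sec:adaptive}

When drift is very rare, an audit can screen many objects cheaply and inspect the
few that show it. The term $L$ in Theorem~\ref{thm:lower} is then sharp.

\begin{theorem}[Small tolerances]
\label{thm:screen}
Let $\pi_{\min}=\min_v\pi_v$. If $\rho\le(\pi_{\min}/q)^2$, there is a valid
adaptive audit with $n\le CLN$ and $M\le CLN$. Hence, on every graph, for all
sufficiently small $\rho$ and all $\epsilon\le c\rho$, the optimal budget is
$\Theta(LN)$ for adaptive audits and $\Theta(SN)$ for designed audits.
\end{theorem}

\begin{proof}
On each object, read an edge $uv$ drawn from the law $\omega$ in \eqref{eq:Ldual}.
With probability $|f(u)-f(v)|$, go on to read the whole orbit. The overall
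probability of doing so is $p(f)=\sum_{uv\in E}\omega_{uv}|f(u)-f(v)|$. Report
$Y=\risk(f)/p(f)$ in that case and $Y=0$ otherwise. Integrating \eqref{eq:Ldual}
over the level sets of $f$ gives
\[
 \risk(f)\le\E|f(U)-f(U')|\le L\,p(f).
\]
Thus $\E Y=\risk(\mu)$ and $0\le Y\le L$, so the batch test in the proof of
Theorem~\ref{thm:upper} applies with $v=L$.

Since $p(f)\le\sqrt{\risk(f)}/\pi_{\min}$, an object costs at most
$1+q\sqrt\rho/\pi_{\min}\le2$ pairs on average when $\risk(\mu)\le\rho$. Stop a
batch of $n_0$ objects once it has used $20n_0$ pairs, and let it vote to reject.
This bounds the cost under every law and adds at most $1/10$ to the batch error.
The majority vote remains valid after enlarging $C$. The last claim follows from
Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

By Proposition~\ref{prop:compare}, the saving is at most quadratic. Gaps between
squared Euclidean and cut metrics are well known \citep{kv,dksv,lm}, and are
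usually measured against the number of points. Here we need a gap measured against
$S$ itself, which the following construction supplies.

\begin{theorem}[Quadratic separation]
\label{thm:separation}
For every odd $m\ge3$ there is a connected $14$-regular graph whose uniform law has
$S\ge2m^2/81$ and $L\le28m+6$.
\end{theorem}

\begin{proof}
There are connected bipartite $14$-regular graphs of arbitrarily large girth whose
second largest adjacency eigenvalue is at most $2\sqrt{13}$ \citep{lps}. Take such
a graph $\Gamma$ with girth above $m^2$, and a perfect matching $F$ of it. Simple
random walk on $\Gamma-F$ has gap at least $1-(2\sqrt{13}+1)/13>1/3$.

Put $\ell=\lfloor\sqrt{|F|}\rfloor$. If $\Gamma$ is large enough, there are labels
$s_e\in\{\pm1\}^\ell$, $e\in F$, such that
\begin{enumerate}[label=(\alph*)]
\item $|\langle s_e,s_{e'}\rangle|\le\ell/m^2$ whenever $e\ne e'$;
\item each nonzero $\xi\in\Z_m^\ell$ has $\langle\xi,s_e\rangle\not\equiv0\pmod m$
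for at least a quarter of the edges $e\in F$.
\end{enumerate}
Indeed, choose the labels independently and uniformly. Since $m$ is odd, flipping a
coordinate where $\xi$ is nonzero changes $\langle\xi,s_e\rangle$ modulo $m$. So
each $e$ counts in (b) with probability at least $1/2$. By Hoeffding's inequality,
the total failure probability is at most
$2|F|^2e^{-\ell/(2m^4)}+m^\ell e^{-|F|/8}$, which tends to zero.

Let $G$ have vertex set $\Z_m^\ell\times V(\Gamma)$. Join $(u,y)$ to $(u,y')$ for
each edge $yy'$ of $\Gamma-F$. Orient each $e\in F$ from $e^-$ to $e^+$, and join
$(u,e^-)$ to $(u+s_e,e^+)$. Then $G$ is a $14$-regular cover of $\Gamma$.

To bound $L$, note that a Poincar\'e inequality applied to level sets gives the
same inequality for absolute differences. For a function $f$, let $a_0$ and $a_1$
be its mean absolute differences over the first and second kind of edge, and let
$\bar f(u)$ be its average over $y$. Then $\E|f-\bar f|\le3a_0$. Each vertex lies
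on exactly one edge of the second kind, so
\[
 \E_{u,e}|\bar f(u)-\bar f(u+s_e)|\le a_1+6a_0 .
\]
Consider the walk $u\mapsto u+ts_e$, with $e\in F$ and $t\in\{0,\ldots,m-1\}$
uniform. Its eigenvalue at the character $\xi$ is the fraction of $e$ with
$\langle\xi,s_e\rangle\equiv0$, so its gap is at least $1/4$ by (b). Splitting each
move into $t$ steps gives
\[
 \E|f(U)-f(U')|\le6a_0+4m(a_1+6a_0).
\]
In particular $G$ is connected. Apply this to indicators and sum against a feasible
cut measure to get $L\le6+28m$.

To bound $S$, choose a primitive $m$th root of unity $\zeta$ nearest to $1$, so that
$|\zeta-1|^2\le40/m^2$. Set
\[
 x_{(u,y)}=\frac m{9\sqrt\ell}\,(\zeta^{u_1},\ldots,\zeta^{u_\ell})\in\mathbb C^\ell .
\]
These vectors have mean zero and norm $m/9$, so their mean squared distance is
$2m^2/81$. The constraint in \eqref{eq:S} holds trivially at graph distance above
$m^2$. A shortest path of length $t\le m^2$ projects to a nonbacktracking walk in
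$\Gamma$, which repeats no edge because of the girth. Its displacement in $u$ is
therefore represented by a signed sum $z$ of at most $t$ labels of distinct edges.
By (a), $\|z\|^2\le t\ell+t^2\ell/m^2\le2t\ell$. The images of its endpoints have
squared distance at most $\frac{m^2}{81\ell}\cdot\frac{40}{m^2}\cdot2t\ell\le t$.
\end{proof}

For large $m$ these graphs have $L\asymp m$ and $S\asymp m^2$. At constant
tolerance every audit pays an overhead of order $m^2$, so conductance does not
determine the pair complexity either. At very small tolerance, the spread audit
has $(n,M)$ of order $(N,m^2N)$ and the screening audit has $(mN,mN)$. Both attain
the product bound of Theorem~\ref{thm:lower}(iii).

\section{Examples}
\label{sec:examples}

If the graph metric is the width function of a cut measure, then $L=S=\bar d$. This
holds for even cycles (half-cycles), cubes (coordinates) and complete graphs
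(singletons), the three connected designs in the digit experiment of
\citep{source}. It also holds for the orderings of $k$ operations under adjacent
swaps, with one cut for the relative order of each two operations.

The table uses the uniform law and the gap of simple random walk; the gap for
orderings is from \citep{bacher}. The last column is the factor that multiplies
$\epsilon^{-2}\log(1/\delta)$ in the pair cost of the all-edge certificate.

\begin{center}
\small
\begin{tabular}{@{}lllll@{}}
\toprule
graph & $S$ & $\bar d$ & $1/\eta$ & $|E|/\eta^2$\\
\midrule
cycle, $q$ even & $q/4$ & $q/4$ & $\Theta(q^2)$ & $\Theta(q^5)$\\
$k$-cube & $k/2$ & $k/2$ & $k/2$ & $\Theta(2^kk^3)$\\
complete & $1-1/q$ & $1-1/q$ & $1-1/q$ & $\Theta(q^2)$\\
orderings of $k$ operations & $k(k-1)/4$ & $k(k-1)/4$ & $\Theta(k^3)$ & $\Theta(k!\,k^7)$\\
bounded-degree expander & $\Theta(1)$ & $\Theta(\log q)$ & $\Theta(1)$ & $\Theta(q)$\\
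\bottomrule
\end{tabular}
\end{center}

In every row $L\asymp S$, so the optimal budget is $\Theta(SN)$ throughout the range
of Theorem~\ref{thm:lower}, with or without adaptivity.

The spread can also be far below both simple bounds at once. Take the Cartesian
product of an $m$-cycle with a sufficiently large bounded-degree expander. Changing
one coordinate at a time shows that its spread is at most twice the sum of the two
spreads, hence $O(m)$. The expander makes $\bar d\ge m^2$, and the cycle forces
$1/\eta\ge cm^2$.

\section{Limitations and conclusion}

The lower bounds assume that the states read on an object grow from one root. An
auditor who can generate any state at unit cost is working on the complete graph,
where $S\le1$. The bounds are worst-case over bounded scores, so a restricted class
of readers may be cheaper to audit. Budgets are expected costs, the constants are
not tuned, and we report no experiments. The program \eqref{eq:S} has size
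polynomial in the number of states, which may itself be large. One regime is
unresolved. On graphs with $L\ll S$ and at intermediate tolerances, we place the
adaptive overhead only between $L+\rho S$ and $S$.

On a transitive orbit graph, measuring drift to accuracy $\epsilon$ costs order
$S/\epsilon^2$ pairs. One contrast per object attains this cost, and neither
adaptivity nor additional objects improves it by more than a constant factor.

\end{document}
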